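\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\val{\operatorname{val}}
\def\gap{\operatorname{gap}}
\def\dist{\operatorname{dist}}
\def\Real{\operatorname{Re}}
\def\bproof{\noindent{\bf Proof}:~}
\def\eproof{\hfill$\Box$\medskip}

\begin{document}
\title{Optimal second order cone bounding schemes\\ for uncertain random Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust support vector machine built on random Fourier features must enclose the image of each noise ball in a tractable convex set. We determine how tight this enclosure can be with $n^a$ frequencies in dimension $n$, where $a>1$ is not an integer. If the ratio $\rho\le1$ of the noise radius to the kernel bandwidth is fixed, the smallest error of a second order cone enclosure is of order $\rho^{\lceil a\rceil}$. Polynomial size attains this order, and size $\exp(n^c)$ does no better. For classifiers with random signs we find the exact limit. Semidefinite enclosures and Nystr\"om features both escape the lower bound. The bound makes robust training collapse on $O(\log n)$ well separated samples.
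\end{abstract}

\section{Introduction}

Training samples are often known only up to a bounded error. Robust optimization then asks that the classifier be correct on a whole ball around each sample. For a linear Support Vector Machine (SVM), this is a Second Order Cone Program (SOCP). For a nonlinear one, the ball is mapped onto a curved set in the feature space. Couellan and Jan~\cite{CJ} proposed to use explicit features, either Random Fourier Features (RFF) or Nystr\"om features, and to enclose this set in a norm ball. Any slack in the enclosure is paid for in margin. We ask how much could be gained by using other norms, many constraints and auxiliary variables.

Balls in the feature space also appear in~\cite{XCM,MS}, and barriers for layerwise relaxations of neural networks are known~\cite{Salman}. Bounds that cover all formulations of a given size come from the theory of extended formulations. Fawzi~\cite{Fawzi} and Ghosh~\cite{Ghosh} treat linear relaxations of polynomial optimization on the sphere, with estimates that lose a power of the logarithm of the size. Brown-Cohen and Raghavendra~\cite{BR} apply pseudo-calibration~\cite{BHK} to linear programs for random constraint satisfaction, up to the spectral threshold of $n^{j/2}$ constraints for interactions of order $j$. Kothari and Lin~\cite{KL} and Pelleriti and Pokutta~\cite{PP} recently obtained nearly exponential and exponential bounds for semidefinite formulations, the latter from bounded independence.

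We show that an SOCP needs $n^j$ frequencies, rather than $n^{j/2}$, to control the part of degree $j$ of the random features. This holds even if the formulation is tailored to the frequencies that were drawn. The statement is false for semidefinite programs, so an argument that applies equally to them cannot prove it. The new ingredient is a pseudo-calibration built from Wick products. We first define bounding schemes and state the result. We then construct the optimal scheme, prove the lower bound, and give a training set on which the resulting SVM fails.

\section{Notations}

\begin{itemize}
\item $a>1$ is fixed and is not an integer, $m=\lfloor a\rfloor$ and $j=m+1$. There are $d=\lfloor n^a\rfloor$ frequencies, hence $D=2d$ real features.
\item The dimension $n$ tends to infinity, and ``with high probability'' means with probability $1-o(1)$.
\item The positive constants $c,c',c_1,c_2,\Lambda$ depend only on $a$. The constant $C$ may depend on all fixed parameters. Both $C$ and $\Lambda$ may change from line to line.
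\item The feature space is $\mathbb C^d$, with $\langle\zeta,z\rangle=\frac1d\Real\sum_l\bar\zeta_lz_l$, the associated norm $\|\cdot\|$, and the entrywise product $\odot$. For other vectors and for tensors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm.
\item A function on $\{\pm1\}^d$ is written $f(b)=\sum_T\hat f(T)b_T$ with $b_T=\prod_{l\in T}b_l$. Its part of degree at most $k$ is $f^{\le k}$, and $\mathrm T_\eta f=\sum_T\eta^{|T|}\hat f(T)b_T$. Unless stated otherwise, $b$ is uniform.
\item $\theta$ is a standard normal variable.
\end{itemize}

\section{Bounding schemes: preliminaries}

We take the Gaussian kernel of bandwidth $\sigma$ and spherical uncertainties of radius $\gamma$. After rescaling, the bandwidth is $1$ and the radius is $\rho=\gamma/\sigma$, which we keep fixed. The frequencies $\omega_1,\dots,\omega_d$ are independent $\mathcal N(0,I_n)$ vectors, and
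$$
\tilde\phi(x)=\big(e^{\ii\omega_l^\top x}\big)_{l\le d},\qquad
\cU=\{\tilde\phi(x):|x|\le\rho\}.
$$
The uncertain features of a sample $x_i$ form the set $\tilde\phi(x_i)\odot\cU$. A \emph{bounding scheme} is a convex set $\cC\supseteq\cU$, which may depend on the frequencies in any way. It leads to the training problem
\begin{equation}\label{svm}
\min_{\zeta,b_0}\ \frac\lambda2\|\zeta\|^2+\sum_{i=1}^L\sup_{z\in\cC}
\max\big\{0,1-y_i(\langle\zeta,\tilde\phi(x_i)\odot z\rangle+b_0)\big\}.
\end{equation}
We measure its quality by
$$
\val_\cC(\zeta)=\sup_{z\in\cC}\langle\zeta,z\rangle,\qquad
\gap(\cC)=\sup_{\|\zeta\|\le1}\big(\val_\cC(\zeta)-\val_\cU(\zeta)\big).
$$
The gap is the largest margin that the scheme can cost a unit classifier. It is also the largest distance from a point of $\cC$ to the convex hull of $\cU$. The RFF schemes of~\cite{CJ} are norm balls centered at $\mathbf 1=\tilde\phi(0)$. In our regime their Euclidean radius is $2$ with high probability, and so is the gap of that ball.

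\subsection*{Size and width}
A scheme has \emph{size} $N$ and \emph{width} $s$ if it is an affine image of
$$
\mathcal A\cap(\mathcal K_1\times\dots\times\mathcal K_N),
$$
where $\mathcal A$ is an affine subspace and the $\mathcal K_\nu\subseteq\RR^s$ are arbitrary convex sets. A constraint $\|y\|_p\le t$ splits along a binary tree into constraints on three variables. Hence any description by linear constraints, $\ell_p$-norm constraints and auxiliary variables has width $3$, and size proportional to its total dimension. This includes every SOCP.

\subsection*{Results used in the proofs}
Besides John's ellipsoid theorem and the symmetrization and contraction inequalities~\cite{LT}, we use the following.
\begin{itemize}
\item[(H)] \emph{Hypercontractivity} \cite[Chapters 9--11]{OD}. We have $\|\mathrm T_\eta f\|_{1+\eta^{-2}}\le\|f\|_2$. A polynomial of degree $\ell$ in independent signs or Gaussians satisfies $\|f\|_p\le(p-1)^{\ell/2}\|f\|_2$ for $p\ge2$. On the $J$-th power of a fixed finite probability space, sums of functions of at most $m$ coordinates satisfy $\|f\|_2\le C\|f\|_1$, with $C$ independent of $J$.
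\item[(KL)] \cite[Lemma 3.3, scalar case]{KL}. For $Q:\{\pm1\}^d\to[0,1]$, $0<\vartheta<1$ and an integer $p\ge2$, there is a vector-valued $B$ with $\mathrm T_\vartheta Q=|B|^2$ and $\sum_T|T|^p|\hat B(T)|^2\le(Cp\log^2p)^p$. Here $C$ depends only on $\vartheta$.
\item[(R)] \emph{Matrix Rosenthal inequality} \cite[Theorem A.1]{CGT}. For independent positive semidefinite matrices $Y_l$ of order $M\ge3$, and $p\ge2\log M$,
$$
\Big(\EE\big\|\textstyle\sum Y_l\big\|^{p/2}\Big)^{1/p}\le
\big\|\textstyle\sum\EE Y_l\big\|^{1/2}+2\sqrt{ep}\,\big(\EE\max_l\|Y_l\|^{p/2}\big)^{1/p}.
$$
\item[(Ru)] \cite{Rud}. If $y_1,\dots,y_d$ are independent copies of $y$ and $\EE yy^\top=I$, then
$\EE\|\frac1d\sum y_ly_l^\top-I\|\le C\sqrt{(\log d)/d}\,(\EE|y|^{\log d})^{1/\log d}$, provided the right side is less than $1$.
\item[(Ka)] \emph{Kashin's representation} \cite{LV}. There is an $n\times2n$ matrix $\Phi$ with orthonormal rows such that every $x\in\RR^n$ equals $\Phi y/\sqrt{2n}$ for some $y$ with $\|y\|_\infty\le C|x|$.
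\end{itemize}

\section{Optimal bounding schemes}

Consider the unit classifier $e^{\ii\varphi}b$, that is, $x\mapsto\frac1d\sum_lb_l\cos(\omega_l^\top x-\varphi)$. It is typically very flat on the noise ball: by contraction, with high probability,
\begin{equation}\label{true}
\EE_b\val_\cU(e^{\ii\varphi}b)\le\frac\rho d\,\EE_b\Big|\sum_lb_l\omega_l\Big|\le2\rho\sqrt{n/d}.
\end{equation}
What a scheme can certify is governed instead by
$$
\cE_m(\rho,\varphi)=\max_{0\le r\le\rho}\ \min_{\deg p\le m}\EE\,|\cos(r\theta-\varphi)-p(\theta)|,
\qquad
\tau_m^2=e^{-\rho^2}\sum_{\ell>m}\frac{\rho^{2\ell}}{\ell!}.
$$

\begin{theorem}\label{main}
There is $c=c(a)>0$ with the following property. Call a scheme \emph{small} if its width is at most $n^c$ and its size is at most $\exp(n^c)$. For fixed $\rho,\varepsilon>0$ and $\varphi\in\RR$, with high probability:
\begin{itemize}
\item[(i)] every small scheme satisfies
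$$\EE_b\val_\cC(e^{\ii\varphi}b)\ge\cE_m(\rho,\varphi)-\varepsilon
\quad\mbox{and}\quad\gap(\cC)\ge\cE_m(\rho,\varphi)-\varepsilon;$$
\item[(ii)] some SOCP scheme of size $n^C$ satisfies
$$\EE_b\val_\cC(e^{\ii\varphi}b)\le\cE_m(\rho,\varphi)+\varepsilon
\quad\mbox{and}\quad\gap(\cC)\le2\tau_m+\varepsilon.$$
\end{itemize}
In particular, for $\rho\le1$, the smallest gap of a small scheme lies between $c'\rho^{\lceil a\rceil}$ and $2\rho^{\lceil a\rceil}$.
\end{theorem}

The last sentence follows from (i) and (ii). Indeed $\tau_m^2\le\rho^{2j}/j!$ and $j\ge2$. For $\varphi=j\pi/2$, the Taylor term of degree $j$ of $\cos(\rho\theta-\varphi)$ is $(\rho\theta)^j/j!$. The $L^1$ distance from this cosine to the polynomials of degree at most $m$, divided by $\rho^j$, therefore has a positive limit at $\rho=0$. It is also continuous and positive for $\rho>0$.

\subsection{Bounding feature uncertainties via polynomial approximation}

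We start with the exact Gaussian feature map, truncated at degree $m$:
$$
\psi_m(x)=\big(e^{-|x|^2/2}x^{\otimes\ell}/\sqrt{\ell!}\big)_{0\le\ell\le m}.
$$
For $|x|\le\rho$ the omitted part has norm at most $\tau_m$. The next result holds for any fixed integer $m\ge1$. Its proof applies the correlation rounding of~\cite{BRS} in Kashin coordinates.

\begin{proposition}\label{exact}
For fixed $\delta>0$, there is an SOCP-representable set $\mathcal D$ of size $n^C$ that contains $\{\psi_m(x):|x|\le\rho\}$ and lies within $O(\delta)$ of its convex hull. The implied constant depends only on $m$ and $\rho$.
\end{proposition}

\bproof
By (Ka) and rounding, each $x$ is within $\delta$ of some $x'=\Phi y/\sqrt{2n}$ whose coefficients $y_i$ lie in $\delta\mathbb Z\cap[-K,K]$. Here $K\ge1$ depends only on $\rho$. Let $r\le\rho+2\delta$ be $|x'|$ rounded up to $\delta\mathbb Z$.

Put $M=m(\lceil K^2/\delta^2\rceil+2)$. Take as variables consistent probability distributions of $(r,y_S)$, for all $S\subseteq[2n]$ with $|S|\le M$. Require
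$$|\EE[x'\mid r,y_S]|\le r\qquad\mbox{for }|S|<M.$$
After multiplication by the probability of the condition, this is a second order cone constraint. Let $\mathcal D$ be the set of the resulting vectors $\EE(e^{-r^2/2}x'^{\otimes\ell}/\sqrt{\ell!})_{\ell\le m}$, enlarged by a ball of radius $O(\delta)$. It contains every $\psi_m(x)$.

Now take any feasible point. The average over $i$ of $\EE(\EE[y_i\mid r,y_S])^2$ increases with $S$ and lies in $[0,K^2]$. Adding indices greedily, we reach a set $S$ for which no $m-1$ further indices raise it by more than $\delta^2$. Condition on $(r,y_S)$. The covariance of $y_i$ with any monomial of degree less than $m$ then has mean square at most $K^{2m}\delta^2$, on average over $i$ and the condition. By induction on $\ell\le m$, the conditional mean of $x'^{\otimes\ell}$ is on average within $O(\delta)$ of $\bar x^{\otimes\ell}$, where $\bar x=\EE[x'\mid r,y_S]$.

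Let $u$ be a uniform unit vector orthogonal to $\bar x$. The vector $\bar x+(r^2-|\bar x|^2)^{1/2}u$ has norm $r\le\rho+2\delta$. Its moment tensors are $\bar x^{\otimes\ell}+o(1)$, since $|\EE u^{\otimes\ell}|\to0$ for $\ell\ge1$. Projecting it onto the ball and averaging $\psi_m$ gives the required point of the hull.
\eproof

\noindent{\bf Proof of Theorem~\ref{main}(ii)}:~
Let $\cP$ be the set of real polynomials in $\omega$ of degree at most $m$ and Gaussian $L^2$ norm at most a large constant $C$. Its Rademacher average on $\omega_1,\dots,\omega_d$ has expectation $O(\sqrt{n^m/d})=o(1)$. For the functions $\cos(\omega^\top x-\varphi')$ with $|x|\le\rho$, it is $O(\sqrt{n/d})$. By symmetrization and contraction, for any fixed Lipschitz function $H$, with high probability
\begin{equation}\label{lln}
\frac1d\sum_lH\big((f-f')(\omega_l)\big)=\EE H\big((f-f')(\omega)\big)+o(1),
\end{equation}
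uniformly over $f,f'$ in the union of the two classes.

Let $\cC_1$ be the set of $z$ such that some $\pi\in\cP$ satisfies
$$\frac1d\sum_l|\Real(e^{-\ii\varphi}z_l)-\pi(\omega_l)|\le\cE_m(\rho,\varphi)+\varepsilon/2.$$
The optimal polynomials $p$ in the definition of $\cE_m$ have $L^1$ norm at most $2$, hence bounded $L^2$ norm. Taking $\pi=p(\omega^\top x/|x|)$ in (\ref{lln}) shows that $\cC_1\supseteq\cU$. Moreover
$$\val_{\cC_1}(e^{\ii\varphi}b)\le\cE_m(\rho,\varphi)+\varepsilon/2+\sup_{\pi\in\cP}\frac1d\sum_lb_l\pi(\omega_l),$$
which gives the first bound.

For the second bound, let $\pi_x$ be the Hermite expansion of $\omega\mapsto e^{\ii\omega^\top x}$ up to degree $m$. Its $L^2$ error is at most $\tau_m$. It is the image of $\psi_m(x)$ under a real linear isometry, so we may regard $\mathcal D$ as a set of complex polynomials. Let $H(t)=\min_{t'}(t'^2+2|t-t'|)$. This function is convex, even, Lipschitz and at most $t^2$, with equality on $[-1,1]$. Extend it to $\mathbb C$ by adding its values on the real and imaginary parts.

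Let $\cC_2$ be the set of $z$ with all $|z_l|\le1$ such that some $\pi\in\mathcal D\cap(\cP+\ii\cP)$ satisfies
$$\frac1d\sum_lH(z_l-\pi(\omega_l))\le\tau_m^2+\delta.$$
It contains $\cU$ by (\ref{lln}). Given such a pair $(z,\pi)$, choose a convex combination $(z',\pi')$ of the pairs $(\tilde\phi(x),\pi_x)$ with $\|\pi-\pi'\|_2=O(\delta)$. By (\ref{lln}), $\frac1d\sum_l|(\pi-\pi')(\omega_l)|=O(\delta)$. The properties of $H$ then give
$$\tfrac14\|z-z'\|^2=\frac1d\sum_lH\Big(\frac{z_l-z_l'}2\Big)\le\tau_m^2+O(\delta).$$
We take $\delta$ small and $\cC=\cC_1\cap\cC_2$.
\eproof

The same construction shows that the lower bound is specific both to narrow cones and to random Fourier features.

\begin{proposition}\label{escape}
Fix $\rho,\varepsilon>0$. With high probability, some semidefinite scheme of polynomial size has gap at most $2\tau_{2m}+\varepsilon$. For Nystr\"om features with arbitrary landmarks, the uncertain features of any sample admit an SOCP enclosure of gap at most $\varepsilon$, whose size is polynomial in $n$ and in the number of landmarks.
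\end{proposition}

\bproof
Let $y(\omega)$ list an orthonormal basis of the polynomials of degree at most $m$. Replace $\cP$ by the polynomials $y^\top My$ with $M$ of nuclear norm at most $C$. This set is semidefinite representable. For $C$ large, it contains the real and imaginary parts of the Hermite expansions up to degree $2m$, because these are bounded combinations of products of two polynomials of degree at most $m$. By (H), $(\EE|y|^{\log d})^{1/\log d}\le n^{m/2+o(1)}$, so (Ru) shows that its Rademacher average is $o(1)$. The argument for $\cC_2$ now applies in degree $2m$.

The Nystr\"om features are the coordinates of an orthogonal projection of the exact features. Around any sample, they are therefore the image of $\psi_\infty$ under a linear contraction. Choose $m'$ with $\tau_{m'}\le\varepsilon/3$, map the set $\mathcal D$ of degree $m'$ by this contraction, and add a ball of radius $\tau_{m'}$.
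\eproof

\subsection{Lower bounds via Wick products}

We show that a small scheme nearly contains most vertices of a large cube. Let $k=\lfloor n^{c_2}\rfloor$, where $c_2\le1/8$ is fixed in Proposition~\ref{pos}. A random sign vector $b$ is \emph{nearly uniform} if $|\EE b_T|\le e^{-\sqrt n}$ for $0<|T|\le2k$. Let $\mathcal H$ be the set of measurable $h_0:\RR\to[-1,1]$ with $\EE[h_0(\theta)\theta^\ell]=0$ for $0\le\ell\le m$.

\begin{proposition}\label{cube}
Fix $0<r<\rho$, $h_0\in\mathcal H$ and $\varepsilon>0$. There is a constant $\kappa\in\mathbb C$ within $\varepsilon$ of $\EE[h_0(\theta)e^{\ii r\theta}]$ such that, with high probability, every small scheme $\cC$ and every nearly uniform $b$ satisfy
$$\EE_b\dist\big(e^{-r^2/2}\mathbf 1+\kappa b,\ \cC\big)\le n^{-c}.$$
\end{proposition}

This implies $\EE_b\val_\cC(e^{\ii\varphi}b)\ge\Real(e^{-\ii\varphi}\kappa)-n^{-c}$ for uniform $b$. By the Hahn--Banach theorem,
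\begin{equation}\label{dual}
\max_{h_0\in\mathcal H}\EE[h_0(\theta)\cos(r\theta-\varphi)]=\min_{\deg p\le m}\EE|\cos(r\theta-\varphi)-p(\theta)|.
\end{equation}
Together with (\ref{true}) and continuity in $r$, this gives Theorem~\ref{main}(i). It remains to prove Proposition~\ref{cube}.

\subsubsection*{The test function}
A real trigonometric polynomial $h$ on $\RR^J$ is \emph{admissible} if $\sup|h|<1$ and $h$ is a finite sum of products $\prod_{g\le J}f_g(\theta_g)$ of trigonometric polynomials, where each product has at least $j$ factors of Gaussian mean zero.

\begin{proposition}\label{test}
For $h_0\in\mathcal H$ and $\delta>0$, there are $J$ and an admissible $h$ within $O(\delta)$ of $h_0(J^{-1/2}\sum_g\theta_g)$ in Gaussian $L^2$.
\end{proposition}

\bproof
Call \emph{low part} the orthogonal projection onto sums of functions of at most $m$ coordinates. Consider the normalized Hermite polynomial of degree $\ell>m$ in $J^{-1/2}\sum\theta_g$. The squared norm of its low part is the probability that $\ell$ uniform draws from $[J]$ take at most $m$ values, which is at most $j^2/J$. Hence the low part of $h_1=h_0(J^{-1/2}\sum\theta_g)$ has norm at most $j/\sqrt J$.

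Partition $\RR$ into finitely many intervals, and let $h_2$ be the conditional expectation of $h_1$ given the interval of each coordinate. Approximating $h_0$ by a Lipschitz function shows that one partition gives $\|h_1-h_2\|_2\le\delta$ for all $J$. Conditioning does not increase the low part. By (H) and the Hahn--Banach theorem, some function $e$ of the intervals has the same low part as $h_2$ and satisfies $\|e\|_\infty\le C/\sqrt J$. For large $J$, the function $(1-\delta)(h_2-e)$ has supremum norm less than $1$ and has the required product form, with step functions as factors.

Finally, in each coordinate, periodize from a long interval and take a Fej\'er mean of high order. This does not increase the supremum norm, and changes each factor arbitrarily little in $L^2$. Centering again the factors that had mean zero changes the function arbitrarily little in supremum norm.
\eproof

Fix an admissible $h$ and $0<\eta<1$. Take $J$ disjoint blocks of $n'=\lfloor n/J\rfloor$ coordinates. Let $\omega_{lg}$ be the projection of $\omega_l$ on block $g$, and $u_{lg}=\omega_{lg}/|\omega_{lg}|$. These unit vectors are independent and uniform in their blocks. With $\mu=n^{-1/2}\log n$, with high probability,
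\begin{equation}\label{inc}
|\langle u_{lg},u_{l'g}\rangle|\le\mu\quad(l\ne l'),\qquad
\big||\omega_{lg}|/\sqrt n-J^{-1/2}\big|\le\mu.
\end{equation}
Let $\xi$ be a standard Gaussian vector on the union of the blocks, and put $h_l(\xi)=h((\langle u_{lg},\xi\rangle)_g)$. The Wick product $\diamond$ of trigonometric polynomials is the bilinear operation defined by
$$
e_w(\xi)=e^{\ii\langle w,\xi\rangle+|w|^2/2},\qquad e_w\diamond e_{w'}=e_{w+w'}.
$$
The ordinary product is $e_we_{w'}=e^{-\langle w,w'\rangle}e_{w+w'}$. Let $W_T$ be the Wick product of the $h_l$, $l\in T$. It is real, $W_\emptyset=1$, and $\EE W_T=\prod_{l\in T}\EE h_l=0$ for $T\ne\emptyset$.

Let $Pq(\xi)=\EE q(\eta\xi+\sqrt{1-\eta^2}\,\xi')$, where $\xi'$ is an independent copy of $\xi$. This operator is self-adjoint and $Pe_w=e_{\eta w}$. We will push a point into $\cC$ with the signed average
\begin{equation}\label{Lb}
\cL_b(q)=\sum_{|T|\le k/2}\eta^{|T|}\,b_T\,\EE[W_T\,Pq],\qquad\cL_b(1)=1.
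\end{equation}
Usual pseudo-calibration would put $\prod_{l\in T}h_l$ in place of $W_T$. The means $\EE h_lh_{l'}$ can be of order $n^{-j/2}$, and their squares then have a bounded sum only for $d=O(n^{j/2})$. Wick products remove these means, but they no longer come from a probability distribution. Positivity has to be proved.

\subsubsection*{A random matrix estimate}
A \emph{diagram} has $v\ge1$ vertices, each of which is a row, a column or a pinned vertex. It has at most $(j+1)v$ edges and legs in all, each labelled by a block, subject to these rules:
\begin{itemize}
\item an edge joins two distinct vertices, never two row vertices or two column vertices;
\item a leg is attached to one row or column vertex;
\item every vertex meets an edge;
\item the edges and legs at each row or column vertex carry at least $j$ different labels.
\end{itemize}
Assign an index in $[d]$ to each vertex, those of the pinned vertices being fixed. An edge or leg with label $g$ carries the vector $u_{lg}$ at a vertex of index $l$. Given a tensor $\Theta$ with one slot per leg, the \emph{diagram matrix} $M$ has entries
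$$
1_{\{\text{all indices distinct}\}}\prod_{\rm edges}\langle u_{lg},u_{l'g}\rangle\ \Big\langle\Theta,\bigotimes_{\rm legs}u_{lg}\Big\rangle.
$$
Its rows and columns are the assignments of the row and column vertices. We bound it by iterating (R), in the spirit of~\cite{BLNH}. Since the bound must be uniform in $\Theta$, we first rearrange the contraction.

\begin{proposition}\label{diag}
There is $c_1>0$ such that, with high probability, $\|M\|\le n^{-c_1v}|\Theta|$ for all diagrams with $v\le n^{c_1}$, all pinned indices and all $\Theta$.
\end{proposition}

\bproof
Fix the diagram and the pinned indices. Colour each remaining index independently by a uniformly chosen unpinned vertex, and keep only the entries in which each such vertex receives an index of its own colour. Then $M$ is the average of these matrices times a factor at most $v^v$. Fix the colouring. The families of vectors available at different vertices are now independent.

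\emph{Removing $\Theta$.} Give each edge a left and a right end, with row vertices on the left and column vertices on the right. Let $E$, $E_L$ and $E_R$ be the tensor products of the spaces of the edges, of the row legs and of the column legs. A row assignment $I$ determines a product vector $f_I\in E_L\otimes E$, made of the row legs and the left ends. Likewise a column assignment $I'$ determines $f'_{I'}\in E\otimes E_R$. Define linear maps into $E_L\otimes E\otimes E_R$ by
$$
V(X\otimes y)=\sum_IX_If_I\otimes y\quad(y\in E_R),\qquad
V'(y\otimes Y)=\sum_{I'}Y_{I'}\,y\otimes f'_{I'}\quad(y\in E_L).
$$
For unit $X,Y$, write $\sum X_If_I=\sum_\alpha p_\alpha\otimes\mathbf e_\alpha$ and $\sum Y_{I'}f'_{I'}=\sum_\alpha\mathbf e_\alpha\otimes p'_\alpha$, where $(\mathbf e_\alpha)$ is an orthonormal basis of $E$. The bilinear form of the coloured matrix is $\langle\Theta,\sum_\alpha p_\alpha\otimes p'_\alpha\rangle$, and
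\begin{equation}\label{swap}
\Big|\sum_\alpha p_\alpha\otimes p'_\alpha\Big|^2
=\sum_\alpha\big\langle V(X\otimes p'_\alpha),V'(p_\alpha\otimes Y)\big\rangle
\le\|V^\top V'\|\,\|V\|\,\|V'\|.
\end{equation}
Here we used $\sum|p_\alpha|^2\le\|V\|^2$ and $\sum|p'_\alpha|^2\le\|V'\|^2$.

\emph{One vertex.} Put $\epsilon=n^{-(j-a)/(32j)}$. Take an unpinned vertex with $\ell$ incident edges and legs. Let $z$ be the tensor product of its $\ell$ vectors for one index. For independent uniform unit vectors $u,u'$ in a block and any integer $t\ge1$,
$$\|\EE u^{\otimes t}(u^{\otimes t})^\top\|\le1/n',\qquad\EE\langle u,u'\rangle^{2t}\le(2t/n')^t.$$
The first bound gives $\|\EE zz^\top\|\le n'^{-j}$. The second gives $\|\EE zz^\top\|\le(2\ell/n')^{\ell/2}\le n^{-\ell/4}$, through the Frobenius norm. Using these for $\ell<8j$ and $\ell\ge8j$ respectively, we get $d\,\|\EE zz^\top\|\le\epsilon^{2\ell}$.

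This vertex contributes to $V$ or $V'$ a tensor factor $V_0$, whose columns are at most $d$ independent copies of $z$. Take an even integer $p$ of order $\Lambda v\log n$, large enough for (R) in all dimensions that occur, and write $[Z]=(\EE\|Z\|^p)^{1/p}$. For $Z$ independent of $V_0$ and $z$, (R) gives
$$
[(V_0^\top\otimes I)Z]\le\epsilon^\ell[Z]+C\sqrt p\,[(z^\top\otimes I)Z].
$$
Thus $V_0$ is replaced either by the identity, with a factor $\epsilon^\ell$, or by a single random column, with a factor $C\sqrt p$.

\emph{All vertices.} Apply this to each unpinned vertex of $V^\top V'$ in turn, transposing for column vertices. Each resulting matrix is a tensor product over edges and legs. Its norm is the absolute value of the product of the inner products on those edges, say $t$ of them, whose two ends are both single vectors. By H\"older's inequality this product has $L^p$ norm at most $(pt/n')^{t/2}\le\epsilon^t$. Every other edge has already received a factor $\epsilon$. There are at least $v/2$ edges, so
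$$[V^\top V']\le(C\sqrt p)^v\epsilon^{v/2},\qquad\mbox{and likewise}\qquad[V],[V']\le(C\sqrt p)^v.$$
By (\ref{swap}), $\sup_{|\Theta|\le1}\|M\|$ has $L^{2p/3}$ norm at most $(Cvp)^v\epsilon^{v/4}$. Taking the maximum over the pinned indices costs a factor $d^{3v/(2p)}\le C$. There are at most $(Cv)^{\Lambda v}$ diagrams on $v$ vertices. Markov's inequality at the level $\epsilon^{v/8}$ and a union bound conclude, once $c_1$ is small enough.
\eproof

\subsubsection*{Positivity on squares}

\begin{proposition}\label{pos}
If $c_2$ is small enough, the following holds with high probability. For every measurable $q_0$ with values in $[e^{-k},2]$ and every real $p$ of degree at most $k$ on $\{\pm1\}^d$,
$$\sum_{A,B}\hat p(A)\hat p(B)\,\EE[W_{A\triangle B}\,Pq_0]\ge0.$$
\end{proposition}

\bproof
We work on the events of (\ref{inc}) and Proposition~\ref{diag}, with $2k\le n^{c_1}$. Put $q=Pq_0$.

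\emph{Step 1: comparison with a Gram matrix.} Let
$$G_{A,B}=\sum_{U\subseteq A\cap B}\ \prod_{l\in U}(1-h_l^2)\cdot W_{A\setminus U}\cdot W_{B\setminus U},$$
with ordinary products, and $G(p,p')=\sum\hat p(A)\hat p'(B)G_{A,B}$. Write $\partial_Up=\sum_{T\supseteq U}\hat p(T)b_{T\setminus U}$. At each $\xi$,
$$G(p,p)=\sum_U\prod_{l\in U}(1-h_l^2)\Big(\sum_{T\supseteq U}\hat p(T)W_{T\setminus U}\Big)^2\ge0.$$
Since $1-h_l^2\ge1/C$ and only sets of size at most $k$ contribute,
\begin{equation}\label{der}
\sum_{|A|=\alpha}G(\partial_Ap,\partial_Ap)\le(Ck)^\alpha G(p,p).
\end{equation}
Define trigonometric polynomials $\Delta_{A,B}$ recursively by
\begin{equation}\label{rec}
W_{A\triangle B}=\sum_{A'\subseteq A,\ B'\subseteq B}\Delta_{A',B'}\diamond G_{A\setminus A',B\setminus B'}.
\end{equation}
The function $q$ is entire, and the Gaussian shift formula gives $\EE[q\,e_{w+w'}]=\EE[q(\xi+\ii w)e_{w'}]$. If $\Delta_{A,B}=\sum_w\beta_we_w$, put $K(A,B)=\sum_w\beta_wq(\xi+\ii w)$. The quantity in the statement then equals
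$$\EE\sum_{A,B}K(A,B)\,G(\partial_Ap,\partial_Bp),\qquad\mbox{where }K(\emptyset,\emptyset)=q(\xi).$$
Let $K_{\alpha\alpha'}$ be the block of $K$ with $|A|=\alpha\le k$ and $|B|=\alpha'\le k$. We will prove that, at every $\xi$,
\begin{equation}\label{block}
\|K_{\alpha\alpha'}\|\le k^{-\alpha-\alpha'}q(\xi).
\end{equation}
By (\ref{der}), the integrand is then at least
$q\,G(p,p)\big(1-\sum_{\alpha+\alpha'\ge1}(C/k)^{(\alpha+\alpha')/2}\big)\ge0$.

\emph{Step 2: expansion.} Fix $A,B$ with $v=|A\cup B|\ge1$. Solving (\ref{rec}) gives
$$\Delta_{A,B}=\sum(-1)^\ell\,W_{A_0\triangle B_0}\diamond G_{A_1,B_1}\diamond\dots\diamond G_{A_\ell,B_\ell}.$$
The sum is over $\ell\ge0$ and decompositions $A=\bigsqcup A_i$, $B=\bigsqcup B_i$ with $A_i\cup B_i\ne\emptyset$ for $i\ge1$. Expand each $h_l$ and $1-h_l^2$ into the functions $e_w$. We obtain at most $(Cv)^{\Lambda v}$ terms $\beta e^{-Q}e_w$, where
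$$
|\beta|\le C^v,\qquad w=\sum_{l\in A\cup B}w_l,\qquad w_l=\sum_gs_{lg}u_{lg},\qquad
Q=\sum_{l<l',\,g}\gamma_{ll'g}\langle u_{lg},u_{l'g}\rangle.
$$
The coefficients $s_{lg}$ and $\gamma_{ll'g}$ are bounded. The list of terms depends on $A,B$ only through a relabelling, once $|A|$, $|B|$ and $|A\cap B|$ are fixed.

Two indices of $A\setminus B$ are only ever combined by Wick products, so no term of $Q$ links them. The same holds for $B\setminus A$. The part of $Q$ that links these two sets to each other is
\begin{equation}\label{cross}
\sum_{i\ge1}\Big\langle\sum_{l\in A_i\setminus B}w_l,\sum_{l\in B_i\setminus A}w_l\Big\rangle.
\end{equation}

\emph{Step 3: two cancellations.} For $l\in A\triangle B$, the expression $\Delta_{A,B}$ is linear in $h_l$. At the cost of $C^v$ terms, replace each such $h_l$ by one of the products that make up $h$. Choose $j$ blocks $g$ in which this product has a centered factor. For these pairs $(l,g)$, multiply $s_{lg}$ by a parameter $t_{lg}\in[0,1]$, in both $w$ and $Q$, leaving $\beta$ unchanged. Also give each $l\in A\cup B$ a parameter $t_l\in[0,1]$, and multiply $\gamma_{ll'g}$ by $t_lt_{l'}$. The deformed $\Delta_{A,B}$ vanishes when any parameter is zero:
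\begin{itemize}
\item If $t_{lg}=0$, the sum over the frequencies of that factor produces its mean, which is zero.
\item If $t_l=0$, the deformed $G_{A',B'}$ is the Wick product of its part at $l$ and of $G_{A'\setminus l,B'\setminus l}$. The part at $l$ is $1$, $h_l$ or $(1-h_l^2)+h_l^2=1$, according as $l$ lies in neither, one or both of $A',B'$. The function $W_{A'\triangle B'}$ factors with the same part at $l$. Hence setting $\Delta_{A',B'}=0$ whenever $l\in A'\cup B'$ solves (\ref{rec}), whose solution is unique.
\end{itemize}
The contribution to $K(A,B)$ is therefore the integral, over the unit cube, of its mixed derivative in all the parameters. There are at most $(j+1)v$ of them.

Each differentiation brings down an inner product from $Q$, or differentiates $q$ along some $u_{lg}$, or acts on the parameters multiplying an inner product already brought down. Regard the inner products as edges and the derivatives of $q$ as legs. The result is a diagram with row vertices $A\setminus B$, column vertices $B\setminus A$ and pinned vertices $A\cap B$. Indeed, the derivative in $t_l$ forces an edge at $l$, and the derivative in $t_{lg}$ forces an edge or a leg with label $g$ at $l$. Thus $K(A,B)$ is a mixture, of total absolute weight at most $(Cv)^{\Lambda v}$, of expressions
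\begin{equation}\label{term}
e^{-Q}\prod_{\rm edges}\langle u_{lg},u_{l'g}\rangle\ \Big\langle\nabla^\ell q(\xi+\ii w),\bigotimes_{\rm legs}u_{lg}\Big\rangle,\qquad\ell\le jv.
\end{equation}

\emph{Step 4: norms.} The function $q$ is the convolution of $q_0(\eta\,\cdot)$ with $\mathcal N(0,2\chi I)$, where $2\chi=\eta^{-2}-1$. Let $q_1$ be its convolution with $\mathcal N(0,\chi I)$ instead. For $\xi'\sim\mathcal N(0,\chi I)$,
$$\nabla^\ell q(\xi+\ii w)=\EE_{\xi'}\big[\nabla^\ell q_1(\xi+\xi')\,e^{\ii\langle w,\xi'\rangle/\chi+|w|^2/(2\chi)}\big].$$
A unit linear form in $\nabla^\ell q_1$ is the Gaussian integral of a translate of $q_0(\eta\,\cdot)$ against a polynomial of degree $\ell$ and $L^2$ norm at most $(\ell!/\chi^\ell)^{1/2}$. Since $e^{-k}\le q_0\le2$, the $L^{k/(k-1)}$ norm of that translate is at most $2e$ times its mean. H\"older's inequality and (H) give
\begin{equation}\label{level}
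|\nabla^\ell q_1|\le2e\,(k\ell/\chi)^{\ell/2}\,q_1.
\end{equation}

Fix $S=A\cap B$, the parameters and $\xi'$. Index rows and columns by ordered lists of $A\setminus S$ and $B\setminus S$, with entry zero when indices repeat. The matrix given by (\ref{term}) is the entrywise product of a diagram matrix, with $\Theta=\nabla^\ell q_1(\xi+\xi')$, and of
$$\exp\big(-Q+\ii\langle w,\xi'\rangle/\chi+|w|^2/(2\chi)\big).$$
By (\ref{cross}), this is a row factor times a column factor times $e^{\langle\mathbf x,\mathbf y\rangle}$, where the vector $\mathbf x$ depends only on the row and $\mathbf y$ only on the column. By (\ref{inc}) and $v^2\mu\le1$, the two factors have modulus at most $C^v$, and $|\mathbf x|^2,|\mathbf y|^2\le Cv$. Entrywise multiplication by $\langle\mathbf x,\mathbf y\rangle$ multiplies operator norms by at most $\max|\mathbf x|\max|\mathbf y|$. Expanding the exponential, the whole multiplier costs at most $C^v$.

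Now use Proposition~\ref{diag}, (\ref{level}) and $\EE_{\xi'}q_1(\xi+\xi')=q(\xi)$. The part of $K_{\alpha\alpha'}$ with $A\cap B=S$ has norm at most $(Ck)^{\Lambda v}n^{-c_1v}q(\xi)$. Each $A$ contains at most $2^\alpha$ sets $S$, so by the Cauchy--Schwarz inequality the sum over $S$ costs a factor $2^{(\alpha+\alpha')/2}$. Since $v\ge(\alpha+\alpha')/2$, we obtain (\ref{block}) when $c_2$ is small enough in terms of $c_1$ and $\Lambda$.
\eproof

\subsubsection*{From squares to arbitrary constraints}
Call a function $F$ on $\{\pm1\}^d$ \emph{tame} if $0\le\EE[Fp^2]\le2\EE p^2$ for all $p$ of degree at most $k$. The next statement adapts the truncated noise kernel of~\cite{PP} to tame functions.

\begin{proposition}\label{noise}
For fixed $0<\eta<1$ and large $k$, all tame $F,F'$ satisfy
$$\sum_{|T|\le k/2}\eta^{|T|}\hat F(T)\hat F'(T)\ge-e^{-\sqrt k}.$$
\end{proposition}

\bproof
Tameness gives $|\EE[Fpp']|\le2\|p\|_2\|p'\|_2$ for $p,p'$ of degree at most $k$. In particular $\|F^{\le k}\|_2\le2$. Let $\vartheta=\eta^{1/4}$. The function $\mathrm T_\vartheta F$ is tame, being an average of translates of $F$. Put $f=(\mathrm T_\vartheta F)^{\le k/2}$ and $f_1=(\mathrm T_\vartheta F)^{\le k}-f$.

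By (H), $\|f_1\|_{1+1/\vartheta}\le2\vartheta^{k/4}$. For a suitable $k'=k/C\le k/4$, H\"older's inequality and (H) then give $\|f_1p\|_2\le e^{-k/C}\|p\|_2$ whenever $\deg p\le k'$. Testing $\mathrm T_\vartheta F$ against $p\cdot p$ and $p\cdot(fp)$, which have degree at most $k$, yields
$$\EE[fp^2]\ge-e^{-k/C}\|p\|_2^2,\qquad\|fp\|_2\le3\|p\|_2.$$

Apply (KL), with exponent $\lceil k^{3/4}\rceil$, to the indicator of $\{\mathrm T_\vartheta f<0\}$. Write $B=B_0+B_1$ with $B_0=B^{\le k'}$. Then $|B|\le1$ and $\|B_1\|_2\le e^{-k^{3/4}}$, so
$$-\EE(\mathrm T_\vartheta f)_-=\EE[f|B|^2]=\EE[f|B_0|^2]+\EE\langle B_1,fB+fB_0\rangle\ge-6e^{-k^{3/4}}.$$
Since $\|\mathrm T_\vartheta f\|_{1+\vartheta^{-2}}\le2$, interpolation gives $\|(\mathrm T_\vartheta f)_-\|_2\le e^{-k^{3/4}/C}$. The same holds for the function $f'$ built from $F'$. The sum in the statement is $\EE[\mathrm T_\vartheta f\cdot\mathrm T_\vartheta f']$, and both factors have $L^2$ norm at most $2$.
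\eproof

\noindent{\bf Proof of Proposition~\ref{cube}}:~
The density of a nearly uniform $b$ is tame, because $(d+1)^ke^{-\sqrt n}\to0$. In particular, second moments of polynomials of degree at most $k$ are at most twice their uniform values.

\emph{The averaged features.} Let $z(\xi)=\tilde\phi(r\xi/\sqrt n)$, so that $z_l=e^{\ii\langle v_l,\xi\rangle}$ with $v_l=r\sum_g\omega_{lg}/\sqrt n$. Since $\EE[z_l\,Pe_w]=e^{-|v_l|^2/2-\eta\langle v_l,w\rangle}$,
$$
\EE[W_TPz_l]=e^{-|v_l|^2/2}\prod_{l'\in T}\pi_{ll'},\qquad
\pi_{ll'}=e^{|v_l|^2/2}\,\EE[h_{l'}Pz_l].
$$
For $l'\ne l$, each centered factor of $h$ contributes $O(\mu)$ by (\ref{inc}), so $|\pi_{ll'}|\le C\mu^j$. The sets $T\not\subseteq\{l\}$ therefore contribute to $\cL_b(z_l)$ a mean square of at most $C((1+C\mu^{2j})^d-1)=O(d\mu^{2j})$. The two other sets contribute $e^{-r^2/2}+\kappa b_l+O(\mu)$, where
$$\kappa=\eta\,e^{-(1-\eta^2)r^2/2}\,\EE\big[h(\theta_1,\dots,\theta_J)\,e^{\ii\eta rJ^{-1/2}\sum_g\theta_g}\big].$$
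By Proposition~\ref{test}, we can choose $h$ and $\eta$ so that $\kappa$ is as required. We have shown that
\begin{equation}\label{mean}
\EE_b\|\cL_b(z)-e^{-r^2/2}\mathbf 1-\kappa b\|^2\le C(\mu^2+d\mu^{2j})=n^{a-j+o(1)}.
\end{equation}
As $r<\rho$, we have $z(\xi)\in\cU$ except with probability $e^{-n/C}$. Replace $z$ by a function with finitely many values, all in $\cU$, at $L^1$ distance at most $e^{-n/C}$. This preserves (\ref{mean}), because $\sum_{|T|\le k}\|W_T\|_\infty\le(Cd)^k=e^{o(n)}$.

\emph{One inequality.} Let $0\le q\le1$ and $q_0=q+e^{-k}$. Proposition~\ref{pos}, applied to $q_0$ and to $2-q_0$, shows that $F=\sum_{|T|\le2k}\EE[W_TPq_0]\,b_T$ is tame. Let $F'$ be the density of $b$ times the indicator of $\{\cL_b(q_0)<0\}$. It is tame too, and Proposition~\ref{noise} gives
\begin{equation}\label{one}
\EE_b(\cL_b(q))_-\le2e^{-\sqrt k}.
\end{equation}

\emph{All constraints.} Let $\cC$ have size $N$ and width $s$, with $s,\log N\le k^{1/8}$. Lift each value of $z$ to a point $X(\xi)\in\mathcal A\cap\prod\mathcal K_\nu$. The point $\tilde X=\cL_b(X)$ is an affine combination of these lifts, so it lies in $\mathcal A$ and projects to $\cL_b(z)$.

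Let $\Pi_\nu\subseteq\mathcal K_\nu$ be the convex hull of the values of the block $X_\nu$. By John's theorem, its affine hull has coordinates in which $\mathbb B\subseteq\Pi_\nu\subseteq s\mathbb B$, where $\mathbb B$ is the unit ball. Put $\delta=e^{-k^{1/4}}$. For each $\nu$ and each $y$ in a $\delta$-net of the unit sphere, apply (\ref{one}) to
$$q=\Big(\max_{x\in\Pi_\nu}\langle y,x\rangle-\langle y,X_\nu\rangle\Big)\big/(2s).$$
There are at most $N(3/\delta)^s\le e^{2k^{3/8}}$ such functions. So, with probability at least $1-\delta$ over $b$, the point $\tilde X$ violates none of the corresponding inequalities by more than $\delta$. In that case $|\tilde X_\nu|\le3s$, and hence $\tilde X_\nu\in\Pi_\nu+5s\delta\mathbb B$ for all $\nu$.

Let $X^*$ be the average of $N$ points of the convex hull of the lifts, the $\nu$-th of which has its block $\nu$ at the origin. Then $X^*_\nu+\mathbb B/N\subseteq\Pi_\nu$ for all $\nu$. With $t=5sN\delta$, the point $(1-t)\tilde X+tX^*$ lies in $\mathcal A\cap\prod\Pi_\nu$. Its projection is a point of $\cC$ within $t(1+\|\cL_b(z)\|)$ of $\cL_b(z)$.

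Both $t$ and $\delta$ are smaller than any power of $1/n$, and the distance in the statement is always bounded by a constant. We conclude from (\ref{mean}), with $c=\min\{c_2/9,(j-a)/3\}$.
\eproof

\section{A word on the trained classifier}

One might hope that training avoids the classifiers on which a scheme is loose. The following example shows that it cannot, as long as the scheme is not tuned to the training set. The RFF schemes of~\cite{CJ} are of this kind.

\begin{proposition}\label{collapse}
Fix $\rho,\lambda>0$. Let $L$ be even, with $C\log n\le L\le n^{c'}$ for suitable constants $C$ and $c'$. Draw $x_1,\dots,x_L$ independently from $\mathcal N(0,I_n)$, and set $y_i=(-1)^i$. Let $\cC$ be a small scheme chosen from the frequencies alone. With high probability:
\begin{itemize}
\item[(i)] with the exact set $\cU$ in (\ref{svm}), some classifier with $\|\zeta\|^2\le5e^{\rho^2}L$ has zero loss;
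\item[(ii)] with $\cC$, every classifier has total loss at least $L(1-n^{-2c'}\|\zeta\|)$. The optimal value of (\ref{svm}) is $L-o(1)$, and every minimizer has $\|\zeta\|\le2n^{-c'}/\lambda$.
\end{itemize}
\end{proposition}

\bproof
Take $c'=\min\{c,a-1\}/8$.

(i) Condition on the samples. By symmetrization and contraction, the supremum over $|x|\le\rho$ of the deviation of $\langle\tilde\phi(x_{i'}),\tilde\phi(x_i+x)\rangle$ from the Gaussian kernel has expectation $O(\sqrt{n/d})$. The sum of these $L^2$ deviations is $o(1)$ with high probability. The kernel is at least $e^{-\rho^2/2}$ for $i=i'$, and with high probability at most $e^{-n/C}$ otherwise. So $\zeta=2e^{\rho^2/2}\sum_iy_i\tilde\phi(x_i)$ and $b_0=0$ have the stated properties.

(ii) Put $r=\rho/2$, $\phi_i=y_i\tilde\phi(x_i)$ and
$$w_i=-\frac{e^{-r^2/2}}{L-1}\ \bar\phi_i\odot\sum_{i'\ne i}\phi_{i'},\qquad\mbox{so that}\qquad
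\sum_i\phi_i\odot(e^{-r^2/2}\mathbf 1+w_i)=0.$$
The quantity (\ref{dual}) is positive for every $\varphi$. Hence Proposition~\ref{cube} holds for two constants $\kappa_1,\kappa_2$ that are linearly independent over $\RR$. Write $w_i=(\kappa_1\beta_{i1}+\kappa_2\beta_{i2})/2$ with $\beta_{i1},\beta_{i2}\in\RR^d$.

With high probability, the Gram matrix of any $2k$ frequencies is at least $(n/2)I$. Fix such frequencies. On any $2k$ coordinates, the law of $\phi_i$ on the torus has its Fourier coefficient of index $\mathbf s\in\mathbb Z^{2k}$ bounded by $e^{-n|\mathbf s|^2/4}$. It is therefore within $e^{-n/5}$ of the uniform law in total variation. For exactly uniform phases, the coordinates of $w_i$ would be independent and symmetric. Two consequences follow.
\begin{itemize}
\item By Hoeffding's inequality and $L\ge C\log n$, with high probability all entries of all the $\beta_{i1},\beta_{i2}$ lie in $[-1,1]$.
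\item Clip one of these vectors to $[-1,1]^d$, and round its entries independently to signs without bias. The result is nearly uniform.
\end{itemize}
The distance to $\cC$ is a convex function. Proposition~\ref{cube}, Jensen's inequality and Markov's inequality thus show that, with high probability, the average over $i$ of $\dist(e^{-r^2/2}\mathbf 1+w_i,\cC)$ is at most $n^{-c/2}$. So there are $z_i\in\cC$ with $\|\sum_i\phi_i\odot z_i\|\le Ln^{-2c'}$. Since $\sum_iy_i=0$, the total loss is at least
$$\sum_i\big(1-\langle\zeta,\phi_i\odot z_i\rangle-y_ib_0\big)\ge L(1-n^{-2c'}\|\zeta\|).$$
The zero classifier has objective value $L$, which gives the remaining claims.
\eproof

Thus, for small $\lambda$, the exact robust problem has value $O(\lambda L)$, while every small scheme returns a classifier of vanishing norm. This holds for every fixed non-integer exponent $a>1$. By Proposition~\ref{escape}, the positive gap behind this failure has no counterpart for the Nystr\"om method.

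\end{document}
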